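# Comparison Feedback with Few Random Bits: The Seed Length of Online Median Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meister and Nietert showed that randomness is necessary for estimating the median of an adversarial sequence $x_1,\dots,x_T\in[n+1]$ from one threshold query per element. We determine how much is necessary, up to constant factors. Against an adaptive adversary, small error $\varepsilon$ on a large domain costs $\Theta\big(\varepsilon^{-3}\log n\cdot\log(\varepsilon^2T/\log n)\big)$ random bits. The cost becomes positive at error $1/4$, which we show is the limiting error of deterministic median estimation. Against an oblivious adversary, the cost at long horizons is $\Theta(\log\min\{n,1/\varepsilon\}+\log\log(1/\varepsilon))$ bits. On a fixed domain, the optimal error is therefore doubly exponentially small in the number of random bits. This is impossible when the queries ignore the feedback.

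## 1 Introduction

Suppose that a seller posts one price to each of $T$ customers and wants to know their median valuation. If valuations are i.i.d., the seller can run a noisy binary search. If they are arbitrary, a predictable seller can be misled. Meister and Nietert (2021) proved that every deterministic algorithm has error at least $1/16$ on some sequence, while uniformly random queries drive the error to zero.

Those queries consume $T\log n$ random bits, and the lower bound says nothing about an algorithm with even one. We ask how far both results can be improved.

### 1.1 Problem Description

We use the model of Meister and Nietert. In round $t$, an adversary picks $x_t\in[n+1]$ and the algorithm simultaneously picks $q_t\in[n]$. The algorithm learns $1(x_t\le q_t)$, and the adversary learns $q_t$. An *oblivious* adversary fixes its sequence in advance, and an *adaptive* one may react to past queries. Both know the algorithm and the horizon $T$.

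Let $F_T(i)=\frac1T\sum_t1(x_t\le i)$. A CDF estimate $\hat F$ has error $\|\hat F-F_T\|_\infty$, and a median estimate $\hat m$ has error
$$\operatorname{dist}\big([F_T(\hat m-1),F_T(\hat m)],\,1/2\big).$$
With $\hat F(n+1)=1$, the estimate $\min\{i:\hat F(i)>1/2\}$ has no more error than $\hat F$. We prove upper bounds for CDFs and lower bounds for medians, so all results hold for both.

An algorithm with *$K$ seeds* is a list of $K$ deterministic algorithms, called *copies*. One copy is chosen uniformly and secretly, and only that copy is run. Such an algorithm uses $r=\log K$ random bits, where $\log$ is base 2. It is *$\varepsilon$-accurate* if its error at time $T$ is at most $\varepsilon$ with probability at least $3/4$. We write $R^{\rm obl}(n,\varepsilon,T)$ and $R^{\rm ad}(n,\varepsilon,T)$ for the least $r$ permitting $\varepsilon$-accuracy against all oblivious and all adaptive adversaries, respectively. Computation is unrestricted. Throughout, $n\ge2$ and $\varepsilon<1/2$, and $\varepsilon_0$ and $C$ denote sufficiently small and sufficiently large absolute constants.

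### 1.2 Summary of Contributions

Section 3 treats oblivious adversaries. For $n\ge4$, $\varepsilon\le\varepsilon_0$ and all sufficiently large $T$,
$$R^{\rm obl}=\Theta\big(\log\min\{n,1/\varepsilon\}+\log\log(1/\varepsilon)\big).\tag{1}$$
If also $\varepsilon\le n^{-2}$, then more precisely
$$R^{\rm obl}=\log n+\Theta(\log\log(1/\varepsilon)).\tag{2}$$
The algorithm behind (2) is our main construction. Each copy encodes its past observations in its choice of queries, so a sequence that biases many copies reveals those observations to the others. The horizon it needs is a tower of $O(1/\varepsilon)$ exponentials. For short horizons, we show that $O(\log(1/\varepsilon))$ bits suffice as soon as $T\ge C\varepsilon^{-3}\log n$.

Section 4 treats adaptive adversaries. For $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-2}$ and $T\ge C\varepsilon^{-3}\log n$,
$$R^{\rm ad}=\Theta\Big(\frac{\log n}{\varepsilon^3}\,\log\frac{\varepsilon^2T}{\log n}\Big).\tag{3}$$
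We then show that every fixed error below $1/4$ costs $\Theta(\log n\cdot\log(T/\log n))$ bits on large domains. In particular, the deterministic lower bound rises from $1/16$ to $1/4-O(1/\sqrt{\log n})$, and the constant $1/4$ is optimal.

### 1.3 Related Work

The model extends the noisy binary search of Karp and Kleinberg (2007). The closest subsequent work is by Okoroafor, Gupta, Kleinberg and Goh (2023). They estimate the CDF in $O(\varepsilon^{-3}\log n)$ rounds using fresh randomness in every round, and give a matching lower bound on the number of rounds. They also characterize deterministic CDF estimation with several simultaneous queries. With one query, their deterministic algorithm has error $1/4+o(1)$. Their lower bounds concern the CDF, which is the harder of our two tasks. Our Lemma 2 is a variant of their algorithm.

The sampling argument of Newman (1991) gives $\log(T\log n)+O(1)$ bits against oblivious adversaries, and Bubeck, Li, Peres and Sellke (2020) use such an argument for bandits. Theorem 3 refines it to remove both $T$ and $n$. Canetti, Even and Goldreich (1995) bound the randomness of samplers from below. Entropy accounting as in Lemma 1 comes from repeated games (Neyman and Okada, 2000; Gossner and Vieille, 2002). We know of no earlier bounds on seed length for comparison feedback beyond the deterministic case.

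Several of our lower bounds borrow Meister and Nietert's device of moving the median by appending extreme samples. The analysis of our main construction uses the inequality of Janson (1990) and the extraction of spread subfamilies from work on sunflowers (Rossman, 2014; Alweiss, Lovett, Wu and Zhang, 2021). It was also inspired by one-inclusion graphs (Haussler, Littlestone and Warmuth, 1994) and by the indistinguishability of percolation clusters (Lyons and Schramm, 1999).

## 2 Preliminaries

We need two lemmas, both proved in Appendix A. Let $H_t$ be the queries and feedback before round $t$, and let $p_t(q)=\Pr[q_t=q\mid H_t]$.

**Lemma 1 (Entropy Budget).** *Given $H_t$ and the adversary's coins, the seed is uniform on the copies consistent with $H_t$. In particular, an adaptive adversary can compute $p_t$. The entropies of $p_1,\dots,p_T$ have expected sum at most $r$. For $\theta\in(0,1)$, the expected number of rounds with $p_t(q_t)\le\theta$ is at most $r/\log(1/\theta)$.*

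**Lemma 2 (Base Algorithm).** *Let $k=\lceil8/\varepsilon\rceil$ and $\rho\in(0,1]$. There is a deterministic CDF estimation algorithm which, in each round, computes $k$ thresholds from its past and then receives an index $c_t\in\{0,\dots,k\}$. It queries the $c_t$-th threshold, or makes a dummy query if $c_t=0$. It has a potential $M_t\ge0$, determined by the samples and indices so far, with $M_0=3n$ and the following properties.*

1. *For every past and every $x_t$, if $c_t$ takes each nonzero value with probability $\rho/k$, then $\mathbb E M_t\le M_{t-1}$.*
2. *If the error at time $T$ exceeds $\varepsilon$, then $M_T>\exp(\rho T/k^3)$.*

We also use Fano's inequality in the following form. If $z$ is uniform on $N$ values and can be guessed from $W$ with probability at least $1/2$, then $I(z;W)\ge\frac12\log N-1$.

## 3 Oblivious Adversaries

### 3.1 Upper Bounds

We first bound the seed length independently of the domain and the horizon.

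**Theorem 3.** *There is a CDF estimation algorithm with $O(\varepsilon^{-3}\log(1/\varepsilon))$ seeds that is $\varepsilon$-accurate against oblivious adversaries at every $T\ge C\varepsilon^{-3}\log n$. It does not need to know $T$.*

**Proof.** Take $\rho=1$ in Lemma 2, and feed copy $j$ the indices $c^j_1,c^j_2,\dots$. We draw all of these independently and uniformly from $[k]$, and show that some outcome works for all sequences.

In each round, the thresholds computed by the $K$ copies cut $[n+1]$ into at most $Kk+1$ intervals. A *script* consists of $T$ interval numbers and one choice of "left" or "right". In each round it plays that endpoint of the numbered interval, or of the last interval if the number is too large. There are $2(Kk+1)^T$ scripts.

Any sequence $x$ lies coordinatewise between the sequences played by two scripts that give every copy the same feedback as $x$. Its CDF lies between theirs, so a copy that fails on $x$ fails on one of them. It suffices that no script make $\lceil K/8\rceil$ copies fail.

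Fix a script and $\lceil K/8\rceil$ copies. The sample $x_t$ depends only on earlier indices, so the product of these copies' potentials is a supermartingale. For $T\ge2k^3\ln(768n)$, Markov's inequality and a union bound over sets of copies show that the script is bad with probability at most
$$2^K\big(3ne^{-T/k^3}\big)^{K/8}\le e^{-TK/(16k^3)}.$$
Choose $K=O(k^3\log k)$ with $K\ge16k^3\ln(4(Kk+1))$. The sum over scripts and horizons is then at most $\sum_{T\ge1}2\cdot4^{-T}<1$. ∎

Our second algorithm, SignalEst, is much more economical when $\varepsilon\ll1/n$. Put $B=\lceil10/\varepsilon\rceil$ and $\eta=1/B$, and divide time into $B$ equal *blocks*. Each copy enters block $b$ with a *view* in a finite set $\mathcal V^b$, where $\mathcal V^1$ is a singleton.

A *label* for block $b$ is a pair $(j,v)\in[K]\times\mathcal V^b$, and a *table* is a map $\chi$ from these labels to $[n]$. Block $b$ is divided into equal segments, one for **every** table. Throughout segment $\chi$, copy $j$ with view $v$ queries $\chi(j,v)$. It records the fraction of positive answers, rounded down to a multiple of $\eta$. Its next view consists of $v$ and all its records from the block. At the end, it applies a decoding map to its view.

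Because of the rounding, the number of segments does not depend on $T$. For large $T$, we can therefore ignore at most $\eta T$ final rounds to make all the divisions exact.

**Theorem 4 (Doubly Logarithmic Seed Length).** *For some $K=O(n\log^4n\,\log^3(n/\varepsilon))$ and suitable decoding maps, SignalEst is an $\varepsilon$-accurate CDF estimation algorithm against oblivious adversaries for all sufficiently large $T$.*

**Proof Sketch.** By the minimax theorem, we may assume a prior on sequences. Walk among sequences by repeatedly choosing a random copy and resampling the sequence given that copy's final view. If many steps alter the CDF of some block before $b$, then the walk's endpoint leaves exponentially many possibilities for the label that a given copy $j$ used in block $b$ at the starting point.

On the other hand, a segment's CDF value at $m$ is constant along any walk whose copies all query $m$ in that segment. Most segments admit many such walks. So data that bias copy $j$ in block $b$ must correlate with the queries of exponentially many labels, which orthogonality forbids. A typical copy is therefore left uncertain about only one block, of weight $1/B$. Appendix B gives the full proof. ∎

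### 3.2 Lower Bounds

The number of seeds in Theorem 4 is optimal up to logarithmic factors when $\varepsilon\le1/(18n)$.

**Theorem 5 (Oblivious Lower Bound).** *Let $4\le n'\le n$ and $T\ge1/\varepsilon$. A median estimation algorithm that is $\varepsilon$-accurate against oblivious adversaries has*
$$K\ge\frac{n'}2\log\frac1{9n'\varepsilon}.$$

**Proof.** Simulate all copies for $\lfloor T/2\rfloor\ge T/3$ rounds, always letting $x_t\in[n']$ be a threshold queried by at most $K/n'$ of them. A uniformly random set of $\lfloor K/2\rfloor+1$ copies avoids a given set of $s\le K/n'$ copies with probability at least $((K/2-s)/K)^s\ge4^{-K/n'}$. By averaging, there are a set $A$ of more than $K/2$ copies, a value $m$, and a set $\Gamma$ of at least $4^{-K/n'}T/(3n')$ rounds in which $x_t=m$ and no copy in $A$ queries $m$.

Form $x'$ by changing these samples to $m+1$. Let $N$ count the samples of $x$ so far that are at most $m$, so that $|\Gamma|\le N\le T/2$. Complete both sequences with the same suffix of $1$'s and $(n+1)$'s, where the number of $1$'s is an integer nearest to $T/2-N+|\Gamma|/2$.

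Put $g=(|\Gamma|-1)/(2T)$. Then $F_T(m)\ge1/2+g$ for $x$, and $F_T(m)\le1/2-g$ for $x'$. Each copy in $A$ receives identical feedback on the two sequences, so it has error at least $g$ on one of them. Hence more than $K/4$ copies have error at least $g$ on the same sequence, and
$$\varepsilon\ge g\ge\frac{4^{-K/n'}}{6n'}-\frac\varepsilon2.$$
Rearranging gives the result. ∎

**Corollary 6.** *Equations (1) and (2) hold.*

**Proof.** For the upper bounds, use Theorem 4 if $n\le1/\varepsilon$ and Theorem 3 otherwise. For the lower bound in (1), apply Theorem 5 with $n'=4$ and with $n'=\min\{n,\lfloor1/(18\varepsilon)\rfloor\}$. For (2), take $n'=n$. ∎

In the regime of very small $\varepsilon$, Meister and Nietert showed that queries which ignore the feedback are essentially optimal in query complexity. For fixed $n$, they are exponentially worse in seed length.

**Proposition 7.** *Let $n\ge5$ and $T\ge1/\varepsilon$. If each copy's queries are fixed in advance, then $\varepsilon$-accurate median estimation against oblivious adversaries requires $K\ge1/(64\varepsilon)$.*

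**Proof.** Let $a=\lfloor T/(16K)\rfloor$. It suffices to prove $\varepsilon\ge(a-1)/(2T)$, since the right side is at least $1/(32K)-\varepsilon$. We may assume $a\ge2$.

Give each copy its own window of $4a$ rounds. It queries at most one threshold in more than half of its window. So for some $m$, at least $4K/5$ copies each have $2a$ rounds in their own window in which they do not query $m$. For each such $j$, draw an independent uniform $Z_j\in\{0,1,2\}$ and play $m$ in the first $aZ_j$ of those rounds. Play $m+1$ in all other window rounds.

Draw a fair bit $\zeta$. In the remaining rounds, play $\lfloor T/2\rfloor-\lfloor a/2\rfloor+a(\zeta-\sum_jZ_j)$ ones followed by $(n+1)$'s. Then $|F_T(m)-1/2|\ge(a-1)/(2T)$, with sign determined by $\zeta$, so any estimate with smaller error identifies $\zeta$.

The feedback of copy $j$ depends on $(Z_j,\zeta)$ only through $Z_j-\zeta$. It therefore misidentifies $\zeta$ with probability at least $1/3$. The overall failure probability is at least $4/15>1/4$. ∎

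## 4 Adaptive Adversaries

An adaptive adversary learns about the seed from the queries, so randomness cannot be reused indefinitely. An optimal algorithm spends it on a few queries at unpredictable times.

### 4.1 Upper Bounds

**Theorem 8.** *For $T\ge C\varepsilon^{-3}\log n$, we have $R^{\rm ad}=O\big(\varepsilon^{-3}\log n\cdot\log(\varepsilon^2T/\log n)\big)$.*

**Proof.** Apply Lemma 2 with $\rho=S/T$, where $S=\lceil k^3\ln(30n)\rceil$. With independent indices, the failure probability is at most $1/10$. With probability at least $15/16$, the index string has at most $16S$ nonzero entries. There are $N\le(ekT/(16S))^{16S}$ such strings.

Take $K=16N$. Assign $\lfloor Kp\rfloor$ seeds to each such string of probability $p$, and assign the remaining seeds arbitrarily. This changes the law of the string by at most $1/8$ in total variation, so the failure probability stays below $1/4$. Finally, $\log K=O(S\log(kT/S))$. ∎

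### 4.2 Lower Bounds

Our adversary hides a value in each of many regions, and plays it only when that region is unlikely to be queried. Every informative query then costs many bits.

**Theorem 9 (Adaptive Lower Bound).** *For $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-2}$ and $T\ge\varepsilon^{-3}\log n$, we have $R^{\rm ad}=\Omega\big(\varepsilon^{-3}\log n\cdot\log(\varepsilon^2T/\log n)\big)$. Hence (3) holds.*

**Proof.** Let $k=\lfloor1/(100\varepsilon)\rfloor$. Choose $k$ disjoint intervals in $\{2,\dots,n\}$, called *regions*, each of size $N=\lfloor(n-1)/k\rfloor\ge\sqrt n$. Put
$$S=k^3\log N,\qquad\Lambda=kT/S,\qquad\theta=\Lambda^{-1/2}.$$
Note that $\Lambda\ge\max\{k,\varepsilon^2T/\log n\}$. Suppose that an $\varepsilon$-accurate algorithm has $r\le(S\log\Lambda)/50$.

*The adversary.* Draw an independent uniform point $z_c$ from each region $c$, and an independent uniform $J\in[k]$. Call a region *watched* in round $t$ if its $p_t$-mass exceeds $\theta$. In each of the first $T'=\lfloor T/2\rfloor$ rounds, play $1$ and $n+1$ with probability $1/4$ each. Otherwise, pick a uniform region $c$, and play $1$ if it is watched and $z_c$ if it is not. Let $\Pi$ be the history of these rounds, and set
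$$a=\sum_{t\le T'}\Pr[x_t<z_J\mid H_t,z,J],\qquad b=\sum_{t\le T'}\Pr[x_t=z_J\mid H_t,z,J].$$
Both are functions of $(\Pi,J)$ alone, and $a+b\le T/2$. Finish with $\lfloor T/2-a-b/2\rfloor$ ones followed by $(n+1)$'s.

*The algorithm must find $z_J$.* In each round, at most one region has mass above $1/2$. Every other watched region contributes at least $\theta$ to the entropy of $p_t$. By Lemma 1, the expected number of pairs $(t,c)$ with $t\le T'$ and $c$ watched is at most $T'+r/\theta$. So $J$ is watched in more than $T'/2$ of these rounds with probability at most
$$\frac2k+\frac{2r}{\theta kT'}\le\frac2k+\frac{6\log\Lambda}{50\sqrt\Lambda}\le0.14.$$
Otherwise, $b\ge T'/(4k)\ge T/(12k)$.

The numbers of first-phase samples that are $<z_J$ and $\le z_J$ differ from $a$ and $a+b$ by martingales of variance at most $T/4$. Both differences are at most $10\sqrt T$ except with probability $0.005$. Since $T\ge k^3$ and $k$ is large, these events give
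$$F_T(z_J-1)\le\frac12-\frac1{48k},\qquad F_T(z_J)\ge\frac12+\frac1{48k}.$$
Then $z_J$ is the only estimate with error at most $\varepsilon$. Hence $\Pr[\hat m=z_J]\ge1/2$.

*The algorithm learns too little.* Given $H_t$, the query $q_t$ is independent of $z$. For $t\le T'$, the feedback given $(H_t,q_t,z)$ is Bernoulli with mean in $[1/4,3/4]$. This mean depends on $z$ only if $q_t$ lies in an unwatched region, and then it varies by at most $1/(2k)$. Bounding KL divergence by $\chi^2$ divergence, such a round reveals at most $2/k^2$ bits about $z$.

By Lemma 1, the expected number of such rounds is at most $2r/\log\Lambda\le S/25$. As the $z_c$ are independent,
$$I(z_J;\Pi,J)=\frac1k\sum_cI(z_c;\Pi)\le\frac{I(z;\Pi)}k\le\frac2{25}\log N.$$
The output is a function of $\Pi$, $J$ and the seed, and the seed is independent of $z$ given $(\Pi,J)$. This contradicts Fano's inequality. ∎

### 4.3 A Sharp Threshold for Deterministic Algorithms

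Okoroafor et al. (2023, Section 3) give a deterministic algorithm with CDF error at most $1/4+o(1)$ as $T\to\infty$. We show that any fixed improvement, even for the median, requires as much randomness as Theorem 8 uses, up to a constant factor.

**Theorem 10.** *Let $0<\gamma<1/4$, $\log n\ge2000/\gamma^2$ and $\Lambda:=\gamma T/\log n\ge16$. Then*
$$R^{\rm ad}(n,\tfrac14-\gamma,T)>\tfrac1{30}\log n\cdot\log\Lambda.$$

**Proof.** Suppose not, and set $\theta=\Lambda^{-1/2}$. Call round $t$ *tame* if some query $\hat q_t$ has $p_t(\hat q_t)\ge1-\theta$. A tame round with $q_t\ne\hat q_t$ is a *surprise*. Divide time into phases, each ending after a surprise, after $\ell=\lfloor\gamma^2T/80\rfloor$ rounds, or at time $T$, whichever comes first.

*The adversary.* Draw $\zeta$ uniformly from $(0,n+1]$, and let $z=\lceil\zeta\rceil$. We maintain a *record*, consisting of the history and some comparisons of $\zeta$ with thresholds. Given the record at the start of a phase, $\zeta$ will be uniform on an interval and independent of the seed.

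At the start of a phase, choose a cut $c$ in the closure of this interval so that $\zeta>c$ has conditional probability $\alpha$, specified below. Let $w=\max\{1,\lceil c\rceil\}$. In a tame round, play $z$ if $1(z\le\hat q_t)=1(w\le\hat q_t)$, and play $w$ otherwise. In other rounds, play $1$. At the end of the phase, add $1(\zeta>c)$ to the record. After a surprise, also add $1(z\le\hat q_t)$ and $1(z\le q_t)$, which determine that round's feedback.

All other feedback in the phase is determined by the earlier record and the queries. This preserves the stated property of the record. It also shows that the phase's queries and length are independent of $\zeta$, given the earlier record.

*The algorithm must find $z$.* Let $a$ and $b$ count the phase's tame rounds with $\hat q_t\ge w$ and with $\hat q_t<w$. A tame sample below $z$ requires $w\le\hat q_t<z$, and hence $\zeta>c$. A sample above $z$ requires $z\le\hat q_t<w$, and hence $\zeta\le c$. Starting from $u=v=0$, update after each phase by
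$$\Delta u=a1(\zeta>c)-\frac{a+b}4,\qquad\Delta v=b1(\zeta\le c)-\frac{a+b}4.$$
At the end, at most $T/4+u$ tame samples lie below $z$, and at most $T/4+v$ lie above it.

Following the approachability method of Blackwell (1956), take $\alpha=v_+/(u_++v_+)$, or $\alpha=1/2$ if the denominator vanishes. When it does not vanish, conditioning on the earlier record and on $a,b$ gives
$$\mathbb E[u_+\Delta u+v_+\Delta v]=(a+b)\Big(\frac{u_+v_+}{u_++v_+}-\frac{u_++v_+}4\Big)\le0.$$
Since $(u+\Delta u)_+^2\le(u_++\Delta u)^2$, each phase raises $u_+^2+v_+^2$ by at most $2(a+b)^2$ in expectation. Its final expectation is thus at most $2\ell T$, so $\Pr[\max\{u,v\}\ge\gamma T/2]\le1/10$.

A round that is not tame has entropy at least $\theta$. By Lemma 1, there are at least $\gamma T/2$ such rounds with probability at most $2r/(\theta\gamma T)\le1/15$. Outside these two events, fewer than $(1/4+\gamma)T$ samples lie on each side of $z$. Every other estimate then has error above $1/4-\gamma$. Hence $\Pr[\hat m=z]\ge1/2$.

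*The algorithm learns too little.* The record gains at most three bits about $\zeta$ per phase. By Lemma 1, the expected number of phases is at most $2r/\log\Lambda+161/\gamma^2$. Fano's inequality gives
$$\tfrac12\log n-1\le\tfrac15\log n+483/\gamma^2,$$
which contradicts $\log n\ge2000/\gamma^2$. ∎

Against a deterministic algorithm, each value of $\zeta$ produces a fixed sequence. So for large $T$, every deterministic median estimation algorithm has error at least $1/4-45/\sqrt{\log n}$ against an oblivious adversary.

## 5 Future Work

Two questions about oblivious adversaries remain. When $n\gg1/\varepsilon$, the leading constant of $\log(1/\varepsilon)$ in (1) lies between 1 and 3. Extending SignalEst to this regime would require handling copies that have selected different thresholds. We also do not know how long the horizon must be before $O(\log\log(1/\varepsilon))$ bits suffice on a fixed domain, or whether they suffice when the horizon is unknown.

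## Appendix A. Preliminaries

**Proof of Lemma 1.** Fix the adversary's coins and a history compatible with them. This history occurs exactly when the chosen copy answers each of its prefixes with the next query in it, which proves the first assertion. Given the coins, past queries determine past feedback. By the chain rule, the expected sum of the entropies is therefore the conditional entropy of $(q_1,\dots,q_T)$ given the coins, which is at most $\log K$. That expected sum also equals $\mathbb E\sum_t\log(1/p_t(q_t))$, which gives the last assertion. ∎

**Proof of Lemma 2.** Let $\lambda=\rho/k^2$. In round $t$, form the probability weights
$$w(m)\propto\exp\Big(\lambda\sum_{\tau<t}(U_\tau(m)-L_\tau(m))\Big),\qquad m\in[n],$$
where $U_\tau$ and $L_\tau$ are defined below. The thresholds are $s_c=\min\{q:w([q])\ge c/k\}$ for $c\in[k]$. Put $s_0=0$, and note that $s_k=n$.

If $m$ is a threshold, let $l(m)=u(m)$ be its least index. Otherwise, let $l(m)$ and $u(m)=l(m)+1$ index the thresholds on either side of it. Define
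$$L_t(m)=\frac k\rho1(c_t=l(m))1(x_t\le s_{l(m)}),\qquad U_t(m)=\frac k\rho1(c_t=u(m))1(x_t\le s_{u(m)}).$$
Both are computable from the feedback. The estimate is $\frac1T\sum_tL_t$, clipped to $[0,1]$.

Write $y_t(m)=1(x_t\le m)$, and let $X^1_t=U_t-L_t$, $X^2_t=L_t-y_t$ and $X^3_t=y_t-U_t$. By monotonicity, $\mathbb EX^2_t(m)\le0$ and $\mathbb EX^3_t(m)\le0$. Also, $\mathbb EX^1_t(m)$ is at most 1 and vanishes outside a single open interval between consecutive thresholds. That interval has weight at most $1/k$, so $\sum_mw(m)\mathbb EX^1_t(m)\le1/k$.

Each of these variables satisfies $|\lambda X|\le1$ and $\mathbb EX^2\le2k/\rho$, so $\mathbb Ee^{\lambda X}\le1+\lambda\mathbb EX+2\lambda/k$. Hence
$$M_t=e^{-3\lambda t/k}\sum_{i=1}^3\sum_{m=1}^n\exp\Big(\lambda\sum_{\tau\le t}X^i_\tau(m)\Big)$$
has property 1. If $M_T\le e^{\lambda T/k}$, then every $X^i(m)$ has time average at most $4/k$. The estimate then lies between $F_T-8/k$ and $F_T+4/k$, which proves property 2. ∎

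## Appendix B. Doubly Logarithmic Seed Length

We build the proof of Theorem 4 from five claims. In the first two, each element of a finite set of labels is *open* independently with probability $1/n$. The first is a version of the lemma of Chang (2002).

**Claim 11.** *If an event $Z$ has probability $\rho>0$, then at most $8n\ln(1/\rho)$ labels $a$ satisfy $\Pr[Z\mid a\text{ open}]<\rho/2$.*

**Proof.** Suppose there are $u$ such labels, and let $N$ count the open ones. By Bayes' rule, $\mathbb E[N\mid Z]\le u/(2n)$. Jensen's inequality gives
$$e^{-u/(2n)}\le\mathbb E[e^{-N}\mid Z]\le\rho^{-1}e^{-(1-1/e)u/n}.$$
Now use $1/2-1/e>1/8$. ∎

A measure $\nu$ on sets of labels is *$\kappa$-spread* if $\nu\{A:A\supseteq S\}\le\kappa^{-|S|}$ for every nonempty $S$.

**Claim 12.** *Let $\nu$ be a $\kappa$-spread measure of mass $w>0$ on nonempty sets of at most $d$ labels, where $\kappa\ge dn$. Let $W=\sum_A\nu(A)n^{|A|}1(\text{all of }A\text{ is open})$. Then*
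$$\Pr[W<w/2]\le\exp(-w\kappa/(16dn)).$$

**Proof.** Janson's inequality states the following. Let $I_i$ indicate that all of $A_i$ is open, where the sets $A_i$ may repeat, and let $X=\sum_iI_i$. Then $\Pr[X\le\mathbb EX/2]\le\exp(-(\mathbb EX)^2/(8\bar\Delta))$. Here $\bar\Delta$ is the sum of $\mathbb E[I_iI_{i'}]$ over ordered pairs with $A_i\cap A_{i'}\ne\emptyset$, including $i=i'$. By repetition, scaling and a limit, this bounds $\Pr[X<\mathbb EX/2]$ for nonnegatively weighted sums as well. In our case $\mathbb EW=w$, and
$$\bar\Delta=\sum_{A\cap A'\ne\emptyset}\nu(A)\nu(A')n^{|A\cap A'|}\le w\big((1+n/\kappa)^d-1\big)\le2wdn/\kappa.\qquad∎$$

**Parameters.** Set $\delta=1/128$ and
$$s=\Big\lceil\log\frac{32n^3}{\delta^4\eta^2}\Big\rceil,\quad h=s\lceil\log(2n)\rceil,\quad d=\frac{8h}\delta,\quad\kappa=16dn\Big(d\ln(2n)+\ln\frac1\eta+1\Big).$$
Take $K=\lceil2\kappa d/\delta^2\rceil$, which is $O(n\log^4n\log^3(n/\varepsilon))$.

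**Worlds.** The *world* $\omega$ of a sequence lists the values $y^b_m(\omega,\chi)$, each being the empirical CDF at $m$ of segment $\chi$ in block $b$, rounded down to a multiple of $\eta$. There are finitely many worlds. The world determines the view $V^b_j(\omega)$ with which copy $j$ enters block $b$, its label $a^b_j(\omega)=(j,V^b_j(\omega))$, and its final view $V_j=V_j^{B+1}$.

Let $Y^b_m(\omega)=\mathbb E_\chi y^b_m(\omega,\chi)$ for a uniform table $\chi$, and let $Y=\frac1B\sum_bY^b$. Allowing for rounding and ignored rounds, $\|Y-F_T\|_\infty\le2\eta$.

When $m$ is understood, a label $a$ is *open* if $\chi(a)=m$. Since a copy records the values it queries,
$$V^{b+1}_j(\omega)=V^{b+1}_j(\omega')\ \text{ and }\ a^b_j(\omega)\text{ is open}\quad\Longrightarrow\quad y^b_m(\omega,\chi)=y^b_m(\omega',\chi).\tag{4}$$
Define the sampling error
$$\operatorname{err}^b_{j,m}(\omega)=\mathbb E_\chi\Big[y^b_m(\omega,\chi)\big(n1(a^b_j(\omega)\text{ open})-1\big)\Big].$$
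The final view $V_j$ determines $Y^b_m+\operatorname{err}^b_{j,m}$.

**Walks.** Fix any prior $P$ on worlds. A *step* $e=(\omega,i,\omega')$ from $\omega$ picks a uniform *color* $i\in[K]$ and draws $\omega'$ from $P$ conditioned on $V_i(\omega')=V_i(\omega)$. When $\omega\sim P$, the triples $(\omega,i,\omega')$ and $(\omega',i,\omega)$ have the same law. The step's *$b$-label* is $a^b_i(\omega)=a^b_i(\omega')$.

The step's *onset* $\beta(e)$ is the first $b$ such that $|Y^b_m(\omega)-Y^b_m(\omega')|>\eta$ for some $m$, or $\infty$ if there is none. For a finite onset $\beta$, let $m(e)$ be the least such $m$. Let $Z(e)$ be the set of tables on which $y^\beta_{m(e)}$ differs between $\omega$ and $\omega'$. It has probability greater than $\eta$.

A *walk* $\pi$ consists of $d$ successive steps through worlds $\omega_0,\dots,\omega_d$. We use three definitions.

- The walk is *generic for $j$* if its colors are distinct and different from $j$, and every step $e$ of finite onset $\beta$ has the following property. Conditioned on $a^\beta_j(\omega_0)$ and the $\beta$-labels of all other steps being open at $m(e)$, the set $Z(e)$ has probability at least $\eta2^{-d}$.
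- The walk is *$(j,b)$-good* if it is generic for $j$ and at least $h$ of its steps have onset less than $b$.
- The pair $(\omega,j)$ is *protected in block $b$* if a walk from $\omega$ is $(j,b)$-good with probability at least $\delta$.

A pair that is protected in one block is protected in all later blocks. We first show that protection usually begins no later than the block after the onset.

**Claim 13.** *Let $e=(\omega,j,\omega')$ be a step from $\omega\sim P$. With probability at least $1-6\delta$, the pair $(\omega,j)$ is protected in every block $b>\beta(e)$.*

**Proof.** We begin with genericity, for a walk started from $P$ and an independent uniform $j$. Condition on one step of the walk, with finite onset $\beta$. Reveal the other steps outward from its two ends, using reversibility, and then reveal $j$. Each of these $d$ stages produces a $\beta$-label that is uniform among $K$ distinct labels.

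Condition successively on these labels being open. As long as the step's set $Z$ has conditional probability at least $\eta2^{-d}$, Claim 11 shows that the next label reduces it by more than half with probability at most $8n(d+\ln(1/\eta))/K$. Summing over stages and steps, and including repeated colors, the walk fails to be generic for $j$ with probability at most
$$\frac{d^2+8d^2n(d+\ln(1/\eta))}K\le\delta^2.$$
So, except with probability $\delta$ over $(\omega,j)$, a walk from $\omega$ is generic for $j$ with probability at least $1-\delta$.

Now let $\phi_l(\omega,\beta)$ be the probability that $l$ successive steps from $\omega$ include at least $h$ with onset at most $\beta$. It remains to show that
$$\Pr[\phi_d(\omega,\beta(e))<2\delta]\le5\delta.\tag{5}$$

Call a step $e$ *poor* if $\phi_{d-1}(\cdot,\beta(e))<1/2$ at both of its ends. In a two-sided stationary sequence of steps, call a step *isolated* if fewer than $h$ of the preceding $d-1$ steps, and fewer than $h$ of the following $d-1$ steps, have onset at most its own. Among any $d$ consecutive steps, at most $2h$ are isolated, as one sees by considering an isolated one of largest onset. Given a poor step, the two sides are independent, so it is isolated with probability at least $1/4$. Thus $\Pr[e\text{ is poor}]\le8h/d=\delta$.

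Fix $\omega$, and let $\mathcal E$ be the set of steps $e$ from $\omega$ with $\phi_d(\omega,\beta(e))<2\delta$. If $\mathcal E$ is nonempty, let $\beta^*$ be its largest onset. Every $e\in\mathcal E$ has $\phi_{d-1}(\omega,\beta(e))<1/2$. So if $e$ is not poor, its other end satisfies $\phi_{d-1}(\omega',\beta^*)\ge1/2$. Conditioning on the first step from $\omega$ gives
$$2\delta>\phi_d(\omega,\beta^*)\ge\tfrac12\Pr[e\in\mathcal E,\ e\text{ not poor}\mid\omega].$$
Averaging over $\omega$ and adding the poor steps proves (5). ∎

Next, we show that the good walks into a given endpoint start from many different views.

**Claim 14.** *Fix $j$, $b$ and $v\in\mathcal V^b$. For a walk started from $P$ and conditioned on any endpoint $\omega_d$,*
$$\Pr\big[\pi\text{ is }(j,b)\text{-good and }V^b_j(\omega_0)=v\mid\omega_d\big]\le2^{-h}.$$

**Proof.** Let $\mu$ be the conditional law. By reversibility, the colors are independent and uniform under $\mu$. Let $\mathcal F_b$ be the family of walks in the event, and assume $\mu(\mathcal F_b)>0$. Write $A^\beta(\pi)$ for the set of $\beta$-labels of $\pi$, and put $S_b=\emptyset$.

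For $\beta=b-1,\dots,1$, we construct a subfamily $\mathcal F_\beta\subseteq\mathcal F_{\beta+1}$ whose walks share a set $S_\beta$ of $\beta$-labels. A step's $(\beta+1)$-label determines its $\beta$-label. Hence $S_{\beta+1}$ determines a set $S$ of $\beta$-labels, with the same colors, shared by all walks in $\mathcal F_{\beta+1}$. Choose $S_\beta\supseteq S$ to maximize
$$\kappa^{|S_\beta|}\,\mu\{\pi\in\mathcal F_{\beta+1}:A^\beta(\pi)\supseteq S_\beta\},$$
and let $\mathcal F_\beta$ be the family in braces. By maximality, $A^\beta(\pi)\setminus S_\beta$ is $\kappa$-spread under $\mu(\cdot\mid\mathcal F_\beta)$, and
$$\mu(\mathcal F_b)\le\kappa^{|S_1|}\mu(\mathcal F_1)\le(\kappa d/K)^{|S_1|}\le2^{-|S_1|}.$$
The middle inequality holds because every walk in $\mathcal F_1$ uses $|S_1|$ prescribed colors. It remains to show that $|S_1|\ge h$.

Take $\pi\in\mathcal F_1$ and any of its steps $e$ with onset $\beta<b$. We claim that the color of $e$ occurs in $S_\beta$, and hence in $S_1$. Suppose not, and let $m=m(e)$. The label $a^\beta_j(\omega_0)$ is determined by $v$. Let $Q$ be the set of tables that open this label and all of $S_\beta$, and let
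$$D=\{\chi\in Q:y^\beta_m(\omega_0,\chi)\ne y^\beta_m(\omega_d,\chi)\}.$$
The view $v$ records $y^\beta_m(\omega_0,\chi)$ for every $\chi\in Q$. So $D$ is the same for all walks in $\mathcal F_b$.

If $\chi\in Q$ opens all the $\beta$-labels of some walk in $\mathcal F_\beta$, then (4) gives $\chi\notin D$. These walks avoid color $j$, so their labels outside $S_\beta$ remain independent given $Q$. By Claim 12,
$$\Pr[D]\le\Pr[D\mid Q]\le e^{-\kappa/(16dn)}<\eta(2n)^{-d}.$$

Now consider the tables that open $a^\beta_j(\omega_0)$ and the $\beta$-labels of all steps of $\pi$ other than $e$. They have probability $n^{-d}$, and they lie in $Q$ by our supposition. By (4), $D$ coincides with $Z(e)$ on these tables. Genericity gives $\Pr[D]\ge\eta(2n)^{-d}$, a contradiction. Since $\pi$ has at least $h$ such steps, with distinct colors, $|S_1|\ge h$. ∎

We can now bound the sampling error of protected copies.

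**Claim 15.** *For all $j,b,m$,*
$$\mathbb E_{\omega\sim P}\big[1((\omega,j)\text{ is protected in block }b)\,|\operatorname{err}^b_{j,m}(\omega)|\big]\le\delta\eta/n.$$

**Proof.** Write $y=y^b_m$ and $v(\omega)=V^b_j(\omega)$. Let $\sigma(\omega)$ be the sign of the error if $(\omega,j)$ is protected, and zero otherwise. Put $g_v(\chi)=n1(\chi(j,v)=m)-1$. The quantity to be bounded is
$$\mathbb E\big[\sigma(\omega)\,y(\omega,\chi)\,g_{v(\omega)}(\chi)\big].$$
The $g_v$ are independent, with mean zero, variance at most $n$, and $\mathbb E|g_v|\le2$. They are also independent of $\chi_{-j}$, the entries of the table at labels of other colors.

Let $G(\pi,\chi)=n^d$ if $\pi$ is $(j,b)$-good and all its $b$-labels are open, and let $G=0$ otherwise. Let $W(\omega,\chi)$ be the mean of $G$ over walks from $\omega$. Both depend on the table only through $\chi_{-j}$.

For protected $(\omega,j)$, the label sets of good walks from $\omega$ form a $(K/d)$-spread measure of mass at least $\delta$. Claim 12 gives
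$$\Pr_\chi[W<\delta/2]\le\exp(-\delta K/(16d^2n))\le2^{-s}.$$
By independence, the event $W<\delta/2$ contributes at most $2\cdot2^{-s}\le\delta\eta/(2n)$ to our expectation.

Set $\alpha=\sigma/W$ when $W\ge\delta/2$, and $\alpha=0$ otherwise, so that $|\alpha|\le2/\delta$. The remaining contribution is
$$\Sigma=\mathbb E\big[\alpha(\omega_0,\chi)\,G(\pi,\chi)\,g_{v(\omega_0)}(\chi)\,y(\omega_0,\chi)\big].$$
When $G\ne0$, (4) lets us replace $y(\omega_0,\chi)$ by $y(\omega_d,\chi)$. Therefore
$$\Sigma=\mathbb E\Big[y(\omega_d,\chi)\sum_vg_vU_v\Big],\qquad U_v=\mathbb E\big[\alpha(\omega_0,\chi)\,G(\pi,\chi)\,1(v(\omega_0)=v)\mid\omega_d,\chi\big].$$
Each $U_v$ depends only on $(\omega_d,\chi_{-j})$. Cauchy–Schwarz and the orthogonality of the $g_v$ give $\Sigma^2\le n\,\mathbb E\sum_vU_v^2$.

Let $\pi,\pi'$ be conditionally independent walks with a common endpoint $\omega_d\sim P$, and let $N$ count their shared colors. When both are good, $\mathbb E_\chi[G(\pi,\chi)G(\pi',\chi)]\le n^N$. Hence
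$$\Sigma^2\le\frac{4n}{\delta^2}\,\mathbb E\big[n^N1(\pi,\pi'\text{ are good and }v(\omega_0)=v(\omega_0'))\big].$$
By Claim 14, the indicator has mean at most $2^{-h}$. Also $\Pr[N\ge u]\le(d^2/K)^u\le(2n)^{-u}$. Splitting at $N=s$, the expectation is at most
$$n^s2^{-h}+\sum_{u>s}2^{-u}\le2\cdot2^{-s}.$$
Thus $\Sigma^2\le8n2^{-s}/\delta^2\le(\delta\eta/(2n))^2$. Adding the two contributions proves the claim. ∎

**Proof of Theorem 4.** Fix a prior $P$, and let $e=(\omega,j,\omega')$ be a step from $\omega\sim P$. Define
$$\Xi(\omega,j)=\frac1B\sum_{b,m}1((\omega,j)\text{ is protected in block }b)\,|\operatorname{err}^b_{j,m}(\omega)|.$$
By Claim 15, $\Pr[\Xi>\eta]\le\delta$. Apply this and Claim 13 at both ends of $e$. Except with probability $14\delta<1/8$, both ends have $\Xi\le\eta$ and are protected in every block after $\beta(e)$.

On this event, compare $Y_m(\omega)$ with $Y_m(\omega')$. The blocks before the onset contribute at most $\eta$ to the difference, and the onset block contributes at most $1/B=\eta$. In later blocks, $Y^b_m+\operatorname{err}^b_{j,m}$ agrees in the two worlds, so these contribute at most $\Xi(\omega,j)+\Xi(\omega',j)$. Hence
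$$\Pr\big[\|Y(\omega)-Y(\omega')\|_\infty>4\eta\big]\le1/8.$$

The world $\omega'$ is sampled from $j$ and $V_j(\omega)$ alone. So for every prior, some randomized decoder estimates $Y(\omega)$ within $4\eta$ with failure probability at most $1/8$. Worlds and views form finite sets. By the minimax theorem, a single randomized decoder has this guarantee for every $\omega$, where the probability is over $j$ and the decoder's coins. For each $\omega$, at least $3K/4$ copies then succeed with probability greater than $1/2$.

Finally, we remove the decoder's coins. Given its view, copy $j$ looks for a world $\omega^*$ such that the randomized decoder lands within $4\eta$ of $Y(\omega^*)$ with probability greater than $1/2$. It outputs $Y(\omega^*)$ for the first such world, or zero if there is none. For at least $3K/4$ copies, the true world qualifies. Two events of probability greater than $1/2$ intersect, so these copies output a vector within $8\eta$ of $Y(\omega)$. Their error is at most $10\eta\le\varepsilon$. ∎
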